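\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof of #1}. }{\hfill$\square$\par\medskip}

\title{Sharp Bandwidth Conditions and Limit Laws for the Nadaraya--Watson Drift Estimator under Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ergodic equation driven by fractional Brownian motion with Hurst index $H>1/2$ is sampled at $n$ points of $[0,T]$. We prove that the Wick-product Nadaraya--Watson estimator of its drift, with bandwidth $h\to0$, is consistent if and only if $nh^3\to\infty$ and $Th^{3-1/H}\to\infty$. We also find the exact order and the limit law of the stochastic error. It is the sum of two asymptotically independent Gaussian terms. One has order $T^{H-1}$ and is common to all points; the other is local. One derivative of the drift suffices.
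\end{abstract}

\section{Introduction}

Let $X$ solve the stochastic differential equation
\begin{equation}\label{sde}
\mathrm{d}X_t=b(X_t)\dd t+\sigma\dd B_t,\qquad X_0=x_0\in\R,
\end{equation}
in which $B$ is a fractional Brownian motion (fBm) with Hurst index $H\in(\frac12,1)$, $\sigma>0$, and the drift $b$ is unknown. The sampling times are $t_k=k\Delta$, $0\le k\le n$. The step $\Delta=\Delta_n$ tends to $0$ and the horizon $T=n\Delta$ tends to infinity.

For parametric drifts, likelihood methods were developed by Kleptsyna and Le Breton (2002) and Tudor and Viens (2007). Least squares methods based on the Skorokhod integral are due to Hu and Nualart (2010) and Hu et al.\ (2019).

Kernel estimation of $b$ was taken up by Saussereau (2014). For continuous observations, Comte and Marie (2019) showed that the pathwise Nadaraya--Watson estimator tends to $0$, and replaced the pathwise integral by a Skorokhod integral. They bound the resulting noise term by $T^{H-1}h^{-2}$, which leads to the rate $T^{-(1-H)/3}$. They take $b$ infinitely differentiable and assume that the denominator converges, a property they verify in the Gaussian case. Projection estimators from independent paths are treated by Comte and Marie (2021) and Marie (2023), and estimators of the stationary density by Amorino et al.\ (2024).

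Han and Zhang (2022) introduced a discrete estimator by means of the Wick product $\diamond$. With $K_h=h^{-1}K(\cdot/h)$, $F_k=K_h(X_{t_k}-x)$ and $\nabla_kB=B_{t_{k+1}}-B_{t_k}$, it is given by their Eq.\ (10):
\begin{equation}\label{est}
\hat b_{n,h}(x)=\frac{\sum_{k=0}^{n-1}\big(F_k\int_{t_k}^{t_{k+1}}b(X_u)\dd u+\sigma F_k\diamond\nabla_kB\big)}{\Delta\sum_{k=0}^{n-1}F_k}.
\end{equation}
We set $\hat b_{n,h}(x)=\infty$ when the denominator vanishes. Their main theorem asserts convergence in probability to $b(x)$. Its statement asks of the bandwidth only that $h\to0$. Its proof again uses the bound $T^{H-1}h^{-2}$, and so requires $T^{1-H}h^2\to\infty$.

We determine exactly when this estimator converges, and how. By Theorem \ref{iff},
\[
\hat b_{n,h}(x)\xrightarrow{\ \PP\ }b(x)\quad\Longleftrightarrow\quad nh^3\to\infty\ \text{ and }\ Th^{3-1/H}\to\infty .
\]
By Theorem \ref{clt}, apart from bias and discretization terms, the error is asymptotically
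\[
\frac{\sigma B_T}{T}+v_nZ_n(x),\qquad v_n^2\asymp\frac1{nh^3}+\frac1{Th^{3-1/H}},
\]
where $Z_n(x)$ is asymptotically normal and asymptotically independent of $B_T$. In particular the long-memory term carries no negative power of $h$. For a drift with $\beta$ derivatives we obtain the rate
\[
T^{-\min\{1-H,\ \beta/(2\beta+3-1/H)\}},
\]
which no other bandwidth improves when the leading bias coefficient is nonzero. Already for $\beta=1$, this exponent is more than twice $(1-H)/3$. The results also hold for the estimator of Comte and Marie (2019), with no assumption on its denominator.

As in those two papers, the Wick correction depends on $b'$ along the path, so Eq.\ \eqref{est} cannot be evaluated from the data alone; see Marie (2023) on this issue. Our sharpness statements concern this estimator and are not minimax bounds.

Several known ideas enter the proofs. We split the noise into history and innovation, as in Hairer (2005) and Amorino et al.\ (2024). We adapt the integration by parts of Bismut (1984) and Elworthy and Li (1994), which Fan (2013) developed for fBm. The dyadic martingale approximation follows Maxwell and Woodroofe (2000), Peligrad and Utev (2005) and L\^e (2020). The local term $Z_n$ is an ergodic, randomly weighted analogue of the zero-energy functionals of fBm; see Hu et al.\ (2014), Jaramillo et al.\ (2021) and the work of Jeganathan discussed there.

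Section \ref{sec2} contains the assumptions and two propositions on the conditional law of $X_t$. Section \ref{sec3} treats the terms of the estimator in turn and ends with the main results.

\section{Preliminaries}\label{sec2}

Put $a=H-\frac12$. We realize the fBm as
\[
B_t=c_H\int_\R\big((t-v)_+^a-(-v)_+^a\big)\dd W_v ,
\]
where $W$ is a two-sided Brownian motion. Let $\F_t$ be generated by the increments of $W$ before $t$, and let $\E_t=\E[\,\cdot\,|\F_t]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\R)$, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $W(g)=\int g\dd W$. With $D$ the Malliavin derivative with respect to $W$, the Wick product is (Duncan et al., 2000)
\[
F\diamond W(g)=F\,W(g)-\langle DF,g\rangle,\qquad F\in\mathbb D^{1,2}.
\]
We use three standard facts (Nualart, 2006). The first is the duality $\E\langle DF,u\rangle=\E[F\int u\dd W]$ for adapted square integrable $u$. The second is the Poincar\'e inequality $\operatorname{Var}F\le\E\|DF\|^2$. The third is that, for deterministic $f$,
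\begin{equation}\label{hls}
\Big\|\int f\dd B\Big\|_2\le C\Big(\int|f(t)|^{1/H}\dd t\Big)^H .
\end{equation}

The following assumptions are in force throughout.
\begin{enumerate}[i.]
\item $b\in C^1(\R)$ and $-L\le b'\le-M$ for some constants $L\ge M>0$.
\item $\Delta\to0$, $T=n\Delta\to\infty$ and $h=h_n\to0$.
\item $K\in C^1(\R)$ vanishes outside $[-1,1]$ and $\int K=1$. It may change sign.
\end{enumerate}
Assumption i is equivalent to conditions i--iii of Han and Zhang (2022). They also require $b$ to be bounded. This is incompatible with $b'\le-M$, and we drop it.

Constants $C,c>0$ may depend on the model, on $K$ and on the fixed point $x$, but not on $n$ or on time variables. We always take $n$ large.

Define
\[
\cR g(u)=c_Ha\int_{-\infty}^u(u-v)^{a-1}g(v)\dd v,\qquad J_{u,t}=\exp\int_u^tb'(X_y)\dd y .
\]
Then $\langle DB_t,g\rangle=\int_0^t\cR g(u)\dd u$ and $e^{-L(t-u)}\le J_{u,t}\le e^{-M(t-u)}$. Differentiating Eq.\ \eqref{sde} gives
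\begin{equation}\label{DX}
\langle DX_t,g\rangle=\sigma\int_0^tJ_{u,t}\,\cR g(u)\dd u,\qquad 0\le D_vX_t\le C(t-v)^{a-1}\quad(v<t).
\end{equation}

Under Assumption i the equation has an adapted stationary solution $\bar X_t=\bar X_0\circ\theta_t$ with finite moments of all orders, where $\theta_t$ is the ergodic shift of the noise (Garrido-Atienza et al., 2009; Hu et al., 2019). It satisfies $|X_t-\bar X_t|\le e^{-Mt}|x_0-\bar X_0|$. Together with Gronwall's inequality, this gives
\begin{equation}\label{mom}
\sup_{t\ge0}\|X_t\|_p<\infty,\qquad\Big\|\sup_{t\le u\le t+r}|X_u-X_t|\Big\|_p\le C_pr^H\quad(r\le1).
\end{equation}
A bar marks objects built from $\bar X$. The Wick correction is described by
\[
A_t=\sigma^2H(2H-1)\int_0^tJ_{t-u,t}\,u^{2H-2}\dd u,\qquad
\bar A_t=\sigma^2H(2H-1)\int_0^\infty\bar J_{t-u,t}\,u^{2H-2}\dd u .
\]
We have $0\le A_t\le C$ and $c\le\bar A_t\le C$. Since $b'$ is bounded and continuous, $\E|A_t-\bar A_t|\to0$ as $t\to\infty$. The inequality $|J_{t-u,t}-J_{s-u,s}|\le2L|t-s|e^{-Mu}$ and its stationary version yield
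\begin{equation}\label{Ahol}
|A_t-A_s|+|\bar A_t-\bar A_s|\le C|t-s|^{2H-1}\qquad(|t-s|\le1).
\end{equation}

Set
\[
\chi_t=\mathbf 1_{\{|X_t-x|\le h\}},\qquad w_t=\min\{h^{-1},(t\wedge1)^{-H}\},\qquad w_0=h^{-1}.
\]
The weight $w$ is nonincreasing, so for every $\ell>0$
\begin{equation}\label{wsum}
\sum_{1\le i\le T/\ell}w_{i\ell}\le\frac1\ell\int_0^Tw_t\dd t\le\frac{CT}\ell .
\end{equation}

For $0<r\le1$ and $s=t-r\ge0$, consider the standard normal variable
\[
\xi=W(e),\qquad e(v)=\sqrt{2H}\,r^{-H}(t-v)^a\mathbf 1_{[s,t]}(v).
\]
Let $\G\supset\F_s$ be generated by the Wiener integrals orthogonal to $\xi$. With $\phi$ the standard normal density and $c_r=\sigma c_Hr^H/\sqrt{2H}$, put
\[
\widetilde X=X_s+rb(X_s)+\sigma\E_s(B_t-B_s),\qquad p_{t,r}(y)=c_r^{-1}\phi\big((y-\widetilde X)/c_r\big).
\]
Densities of fractional equations are studied in greater generality by Li et al.\ (2023). We prove directly the one-dimensional facts that we need.

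\begin{prop}\label{dens}
\begin{enumerate}[(a)]
\item Given $\G$, the variable $X_t$ has a continuous density $p^\G$ with
\[
0<p^\G\le Cr^{-H},\qquad\E\sup_y|p^\G(y)-p_{t,r}(y)|\le Cr^{1-H}.
\]
In particular $\E_s\chi_t\le Ch((t-s)\wedge1)^{-H}$ for all $0\le s<t$.
\item $\E[\chi_t|N|^j]\le Chw_t\|N\|_2^j$ for all $t\ge0$, all Wiener integrals $N$ and $j=0,1,2$.
\item For $j\in\{0,2\}$ the measure $\E[\bar A_0^j;\bar X_0\in\mathrm dy]$ has a bounded, continuous and positive density $q_j$, and $\E[\bar A_{-r}^j\,\bar p_{0,r}(y)]\to q_j(y)$ uniformly as $r\to0$. For $t\ge1$, the density of $X_t$ is within $Ce^{-ct}$ of $q_0$ in the supremum norm.
\end{enumerate}
\end{prop}

\begin{pf}{Proposition \ref{dens}}
(a) Solving the equation on $[s,t]$ gives $X_t=\Phi(\xi)$, where $\Phi$ is a $\G$-measurable $C^1$ function. Its derivative is $\sigma\int_s^tJ_{u,t}\cR e(u)\dd u$, evaluated along the corresponding path. Since $\cR e\ge0$ and $\sigma\int_s^t\cR e=c_r$, we have $e^{-Lr}c_r\le\Phi'\le c_r$. Hence
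\begin{equation}\label{pG}
p^\G=(\phi/\Phi')\circ\Phi^{-1},
\end{equation}
and the first bound follows.

Next, $X_t=\widetilde X+c_r\xi+R$ with $R=\int_s^t(b(X_u)-b(X_s))\dd u$. Thus $|\Phi(0)-\widetilde X|\le|R|+Lrc_r|\xi|$, which has expectation at most $Cr^{1+H}$. Also $\Phi^{-1}(y)=(y-\Phi(0))/(\vartheta c_r)$ for some $\vartheta\in[e^{-Lr},1]$. As $\phi'(z)$ and $z\phi'(z)$ are bounded,
\[
|p^\G(y)-p_{t,r}(y)|\le Cc_r^{-1}\big(r+c_r^{-1}|\Phi(0)-\widetilde X|\big).
\]
This gives the second bound.

(b) For $t>0$ take $r=t\wedge1$. Write $N=N^\perp+\lambda\xi$, where $N^\perp$ is $\G$-measurable and $\|N^\perp\|_2^2+\lambda^2=\|N\|_2^2$. Since $|z|^j\phi(z)$ is bounded, $\E[\chi_t(1+|\xi|^j)|\G]\le Chr^{-H}$. This proves the estimate with $r^{-H}$ in place of $w_t$. The estimate with $h^{-1}$ in place of $w_t$ is trivial.

(c) Part (a) also holds for $\bar X$. Taking $r=1$ shows that $q_0=\E\bar p^\G$ is bounded, continuous and positive. By (a) and Eq.\ \eqref{Ahol}, the continuous function $\E[\bar A_{-r}^j\bar p_{0,r}]$ is almost everywhere within $C(r^{1-H}+r^{2H-1})$ of the density of the stated measure. These functions therefore converge uniformly to a continuous version $q_j$, and $cq_0\le q_2\le Cq_0$.

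Finally, $p_{t,r}(y)$ is $Cr^{-2H}$-Lipschitz in $\widetilde X$. So the densities of $X_t$ and $\bar X_t$ differ by at most $C(r^{1-H}+r^{-2H}e^{-Mt})$. Choose $r=e^{-Mt/4}$.
\end{pf}

The next proposition removes a derivative from the kernel without differentiating $b'$.

\begin{prop}\label{bel}
Let $f\in C^1(\R)$ satisfy $|f|\le h^{-1}\mathbf 1_{[x-h,x+h]}$. Let $0\le s<t$ and $r=t-s$. Let $g\in L^2(\R)$ vanish on $(s,\infty)$, and put $Y_u=\langle DX_u,g\rangle$.
\begin{enumerate}[(a)]
\item If $r\le1$ and $y$ is a constant with $r^H\|g\|\le y$ and $|Y|\le y$ on $[s,t]$, then
\[
\big\|\E_s[f'(X_t)Y_t]\big\|_2^2\le Cy^2r^{-3H}\log(\mathrm e+r^H/h)\,w_t .
\]
\item If $r\ge1$, then
\begin{align*}
\big|\E_s[f'(X_t)Y_t]\big|&\le C\|g\|\,r^{H-1}|\log h|^{1/2},\\
\big\|\E_sf(X_t)-\E f(X_t)\big\|_4&\le Cr^{H-1}|\log h|^{1/2}.
\end{align*}
\end{enumerate}
\end{prop}

\begin{pf}{Proposition \ref{bel}}
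Put $\bar r=r\wedge1$, $t'=t-\bar r/2$ and $\psi=\cR g$. On $[t',t]$ we have $Y'=b'(X)Y+\sigma\psi$. There the Cauchy--Schwarz inequality and Eq.\ \eqref{DX} give
\[
|Y|+|\psi|+r|\psi'|\le C\|g\|r^{H-1}.
\]
In case (b) set $y=\|g\|r^{H-1}$. In both cases $|Y|+\bar r|\psi|+\bar r^2|\psi'|\le Cy$ on $[t',t]$.

Let $\eta(u)=(u-t')^2/(t-t')^2$ and $z=\sigma^{-1}\eta'Y+\eta\psi$. The process $z$ is adapted and $C^1$ on $[t',t]$, with $z_{t'}=0$ and $|z'|\le Cy\bar r^{-2}$. Define the adapted process
\[
\tilde g_v=\frac{\mathbf 1_{[t',t]}(v)}{c_Ha\,\Gamma(a)\Gamma(1-a)}\int_{t'}^v(v-u)^{-a}z'_u\dd u .
\]
It satisfies the deterministic bound $\|\tilde g\|\le\varsigma:=Cy\bar r^{-H}$. By Abel's inversion formula, $\cR\tilde g=z$ on $[t',t]$, and $\cR\tilde g=0$ before $t'$. Hence
\[
\langle DX_t,\tilde g\rangle=\sigma\int_{t'}^tJ_{u,t}z_u\dd u=\int_{t'}^t\frac{\mathrm d}{\mathrm du}\big(J_{u,t}\eta(u)Y_u\big)\dd u=Y_t .
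\]
Apply the duality to $Qf(X_t)$, where $Q$ is smooth, bounded and $\F_s$-measurable. As $\langle DQ,\tilde g\rangle=0$, we obtain
\[
\E_s[f'(X_t)Y_t]=\E_s[f(X_t)\Theta],\qquad\Theta=\int\tilde g\dd W .
\]

The bound on $\|\tilde g\|$ implies $\E_s\exp(\Theta^2/4\varsigma^2)\le\sqrt2$. Put $P=\E_s\chi_t$. Jensen's inequality on the event $\{\chi_t=1\}$ gives $\E_s[\chi_t|\Theta|]\le2\varsigma P\sqrt{\log(\mathrm e/P)}$. The function $P\log(\mathrm e/P)$ increases on $(0,1]$, and $P\le Ch\bar r^{-H}$. Therefore
\[
\big|\E_s[f'(X_t)Y_t]\big|^2\le Cy^2\bar r^{-3H}\log(\mathrm e+\bar r^H/h)\,P/h .
\]
Taking expectations proves (a). For $r\ge1$ we have $P\le Ch$, which proves the first bound in (b).

Let $V=\E_sf(X_t)-\E f(X_t)$. Then $DV=\mathbf 1_{(-\infty,s]}\E_s[f'(X_t)DX_t]$. Letting $g$ run through a countable dense set gives $\|DV\|\le Cr^{H-1}|\log h|^{1/2}$ almost surely. The Poincar\'e inequality, applied to $V$ and then to $V^2$, gives the second bound in (b).
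\end{pf}

\section{Asymptotic behavior of the estimator}\label{sec3}

Following Han and Zhang (2022), but centering at $b(x)$, we write
\begin{equation}\label{dec}
\hat b_{n,h}(x)-b(x)=\frac{I+II+III}{S_{n,h}(x)},
\end{equation}
where, with sums over $0\le k<n$,
\begin{align*}
S_{n,h}(x)&=\frac1n\sum_kF_k,& I&=\frac1T\sum_kF_k\int_{t_k}^{t_{k+1}}\big(b(X_u)-b(X_{t_k})\big)\dd u,\\
II&=\frac1n\sum_kF_k\big(b(X_{t_k})-b(x)\big),& III&=\frac\sigma T\sum_kF_k\diamond\nabla_kB .
\end{align*}
The bias will be
\[
\mathfrak b_h(x)=\frac1{q_0(x)}\int K_h(y-x)\big(b(y)-b(x)\big)q_0(y)\dd y=O(h).
\]
To describe the variance, define for $z\ge0$
\[
\gamma(z)=\E\int K'(y)K'(y+zB_1)\dd y=\frac1{2\pi}\int\omega^2|\hat K(\omega)|^2e^{-z^2\omega^2/2}\dd\omega .
\]
This function is positive and decreasing, and $\gamma(z)\le C(1\wedge z^{-3})$. Put
\begin{equation}\label{vn}
\gamma_j=\gamma\big(\sigma|j\Delta|^H/h\big),\qquad v_n^2=\frac1{nh^3}\sum_{j\in\mathbb Z}\gamma_j,\qquad\rho_n=T^{H-1}+v_n .
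\end{equation}

The basic time scale is $\tau=\nu\Delta$, where $\nu=\lceil h^{1/H}/\Delta\rceil$. We have $\gamma_j\ge c$ for $|j|<\nu$, and $\gamma_j\le C(1\wedge(\nu/|j|)^{3H})$ for all $j$. Hence
\begin{equation}\label{vord}
\sum_j\gamma_j\asymp\nu,\qquad v_n^2\asymp\frac\tau{Th^3}\asymp\frac1{nh^3}+\frac1{Th^{3-1/H}} .
\end{equation}
Logarithmic factors will be absorbed by
\begin{equation}\label{logs}
T^{-\vartheta}|\log h|=o(\rho_n)\qquad\text{for every }\vartheta>1-H .
\end{equation}
Indeed, $|\log h|\le2\log T$ if $h\ge T^{-2}$, and otherwise $v_n\ge c(Th)^{-1/2}\ge ch^{-1/4}$.

\emph{In all the lemmas below we assume $nh\to\infty$.} Then $\tau/(Th)\to0$. Consequently, when $\ell=O(\tau)$, the term $i=0$ may be included in Eq.\ \eqref{wsum}.

The first lemma handles the denominator, and will later give the limiting variance.

\begin{lem}\label{lln}
Let $f_1,f_2$ be bounded and uniformly continuous, with $f_1=0$ outside $[-1,1]$. Let $j\in\{0,2\}$ and $C_0>0$. Let $\delta=\delta_n\to0$ with $\delta/(Th)\to0$, and put
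\[
V_t=\frac1hf_1\Big(\frac{X_t-x}h\Big)f_2\Big(\frac{X_{t+d}-x}h\Big)A_t^j .
\]
Then, uniformly in $0\le u<\delta$ and $0\le d\le\delta\wedge C_0h^{1/H}$,
\[
\E\bigg|\frac\delta T\sum_{0\le i<\lfloor T/\delta\rfloor}V_{u+i\delta}-q_j(x)\,\E\int f_1(y)f_2\Big(y+\frac{\sigma B_d}h\Big)\dd y\bigg|\to0 .
\]
In particular $S_{n,h}(x)\to q_0(x)>0$ in $L^1$.
\end{lem}

\begin{pf}{Lemma \ref{lln}}
Since $|V_t|\le C\chi_t/h$, the times $t<1$ contribute $O(1/T+\delta/(Th))$ in $L^1$. We consider $t\ge1$ from now on, and fix $r\in(0,1]$.

\emph{Step 1.} The variables $V_t-\E_{t-r}V_t$ are orthogonal at time distances of at least $r+\delta$. Proposition \ref{dens} gives
\[
\E|V_t|\le C,\quad|\E_{t-r}V_t|\le Cr^{-H},\quad\E V_t^2\le C/h,\quad\E|V_tV_{t'}|\le C(|t-t'|\wedge1)^{-H}.
\]
The second moment of $\frac\delta T\sum(V_t-\E_{t-r}V_t)$ is therefore at most $C\delta/(Th)+C_r/T$, which tends to $0$.

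\emph{Step 2.} Let $s=t-r$, and let $\xi,\G$ be as in Proposition \ref{dens}. Write $B_{t+d}-B_t=N+N'$, where $N'$ is the conditional expectation given $\F_s$ and $\xi$. Then $N$ is $\G$-measurable and independent of $\F_s$. The kernel of this increment is at most $Cd(t-v)^{a-1}$ for $v<t$, so $\|N'\|_2\le Cdr^{H-1}$. By Eq.\ \eqref{mom},
\[
\|X_{t+d}-X_t-\sigma N\|_p\le C_{p,r}h^{1/H}\qquad\text{for every }p .
\]
As $1/H>1$, this difference exceeds $\varepsilon h$ in absolute value with probability $o(h)$, for each $\varepsilon>0$. We may thus replace $X_{t+d}$ by $X_t+\sigma N$ in $V_t$, at a cost $o(1)$ in $L^1$. Replacing $A_t$ by $A_s$ costs $Cr^{2H-1}$.

The conditional expectation given $\G$ of the modified variable is
\[
A_s^j\int f_1(y)f_2(y+\sigma N/h)\,p^\G(x+hy)\dd y .
\]
Replacing $p^\G(x+hy)$ by the $\F_s$-measurable variable $p_{t,r}(x)$ costs $Cr^{1-H}+C_rh$. Now apply $\E_s$ and use $\|N'/h\|_2\to0$. Uniformly in $t$ and $d$,
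\[
\E\Big|\E_sV_t-A_s^jp_{t,r}(x)\,\E\int f_1(y)f_2(y+\sigma B_d/h)\dd y\Big|\le C(r^{1-H}+r^{2H-1})+o(1).
\]

\emph{Step 3.} As $t\to\infty$, the difference $A_{t-r}^jp_{t,r}(x)-\bar A_{t-r}^j\bar p_{t,r}(x)$ tends to $0$ in $L^1$. The second process is bounded, stationary, ergodic and continuous in $L^1$. Its averages over our grids thus differ from its average over $[0,T]$ by $o(1)$ in $L^1$. By the mean ergodic theorem they converge to $\E[\bar A_{-r}^j\bar p_{0,r}(x)]$.

Let $n\to\infty$ and then $r\to0$, and use Proposition \ref{dens}(c). For the last claim, take $f_1=K$, $f_2=1$, $\delta=\Delta$ and $j=u=d=0$.
\end{pf}

The following form of the dyadic martingale approximation serves for both $II$ and $III$.

\begin{lem}\label{dyad}
Given $U_0,\dots,U_{n-1}\in L^2(\Omega)$, put $G(s,\ell)=\sum_{k<n:\,s\le t_k<s+\ell}U_k$. Let $\delta>0$ be a multiple of $\Delta$. Suppose that $\|\E_sG(s,\ell)\|_2\le w_s^{1/2}\Lambda(\ell)$ for all multiples $s\ge0$ and $\ell\ge\delta$ of $\Delta$. Then
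\[
\Big\|\sum_{i\ge0}\E_{i\delta}G(i\delta,\delta)\Big\|_2\le\|\E_0G(0,T)\|_2+C\sum_{\ell\in\{\delta,2\delta,4\delta,\dots\},\ \ell<T}(T/\ell)^{1/2}\Lambda(\ell).
\]
\end{lem}

\begin{pf}{Lemma \ref{dyad}}
Let $R(\ell)=\sum_i\E_{i\ell}G(i\ell,\ell)$. Then $R(\ell)=\E_0G(0,T)$ for $\ell\ge T$, and
\[
R(\ell)-R(2\ell)=\sum_{i\text{ odd}}\big(\E_{i\ell}-\E_{(i-1)\ell}\big)G(i\ell,\ell).
\]
The terms are orthogonal. By Eq.\ \eqref{wsum}, the $L^2$ norm of the sum is at most $C(T/\ell)^{1/2}\Lambda(\ell)$. Summing over $\ell$ proves the lemma.
\end{pf}

\begin{lem}\label{bias}
We have $\E|I|\le C\Delta^H$ and $\|II-q_0(x)\mathfrak b_h(x)\|_2=o(T^{H-1})$.
\end{lem}

\begin{pf}{Lemma \ref{bias}}
When $L\Delta\le\frac12$, Eq.\ \eqref{sde} gives
\[
\int_t^{t+\Delta}|X_u-X_t|\dd u\le2\Delta^2|b(X_t)|+2\sigma\int_t^{t+\Delta}|B_u-B_t|\dd u .
\]
Since $\chi_t|b(X_t)|\le C\chi_t$, Proposition \ref{dens}(b) yields $\E|I|\le CT^{-1}\Delta^{1+H}\sum_kw_{t_k}\le C\Delta^H$.

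For $II$, let $f(y)=K_h(y-x)(b(y)-b(x))$, so that $|f|\le C\mathbf 1_{[x-h,x+h]}$. Proposition \ref{dens}(c) gives $\E[II]=q_0(x)\mathfrak b_h(x)+O(1/T)$. Take $U_k=\Delta(f(X_{t_k})-\E f(X_{t_k}))$. Use $|f|\le C$ for lags below $1$, and Proposition \ref{bel}(b) for the other lags. This gives
\[
\|\E_sG(s,\ell)\|_2\le C\big(1+h|\log h|^{1/2}\ell^H\big).
\]
Choose $\delta\in[1,2]$. The martingale differences $G(i\delta,\delta)-\E_{i\delta}G(i\delta,\delta)$ are bounded, so their sum has norm $O(T^{1/2})$. By Lemma \ref{dyad},
\[
T\,\|II-\E[II]\|_2\le C\big(T^{1/2}+h|\log h|^{1/2}T^H\big)=o(T^H).
\]
\end{pf}

We turn to $III$. From now on $\mu_k=\E F_k$, and $G$ is built from
\[
U_k=\sigma(F_k-\mu_k)\diamond\nabla_kB=\sigma(F_k-\mu_k)\nabla_kB-\Delta K_h'(X_{t_k}-x)\tilde A_k ,
\]
where $\tilde A_k=\sigma\Delta^{-1}\langle DX_{t_k},D\nabla_kB\rangle$. The covariance of fBm gives
\[
\cR(D\nabla_kB)(y)=H(2H-1)\int_{t_k}^{t_{k+1}}|z-y|^{2H-2}\dd z .
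\]
Insert this in Eq.\ \eqref{DX}, and note that $\int_0^\infty(y^{2H-2}-(y+\Delta)^{2H-2})\dd y=C\Delta^{2H-1}$. We find
\begin{equation}\label{Atil}
0\le\frac\sigma\Delta\langle DX_u,D\nabla_kB\rangle\le A_u\quad(0\le u\le t_k),\qquad|\tilde A_k-A_{t_k}|\le C\Delta^{2H-1}.
\end{equation}
The next lemma shows that, on short intervals, $G$ is dominated by the Wick correction
\[
\Gamma(s,\ell)=-\Delta\sum_{k<n:\,s\le t_k<s+\ell}K_h'(X_{t_k}-x)\tilde A_k .
\]

\begin{lem}\label{wick}
Let $s\ge0$ be a multiple of $\Delta$. Then
\begin{equation}\label{cell}
\|\Gamma(s,\tau)\|_2\le C\tau h^{-3/2}w_s^{1/2},\qquad\|G(s,\tau)-\Gamma(s,\tau)\|_2\le Ch^c\,\tau h^{-3/2}w_s^{1/2}.
\end{equation}
Moreover, with $r=t_k-s$,
\begin{equation}\label{cond}
\|\E_sU_k\|_2\le C\Delta\begin{cases}w_{t_k}^{1/2}h^{-3/2}(\tau/r)^{3/4},&\tau\le r\le1,\\ r^{2H-2}|\log h|^{1/2},&r\ge1.\end{cases}
\end{equation}
\end{lem}

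\begin{pf}{Lemma \ref{wick}}
The first bound in Eq.\ \eqref{cell} follows from $|K_h'(X_t-x)|\le Ch^{-2}\chi_t$. For the second, note that $\tau^{H-1}h\le h^{2-1/H}$ and $2-1/H>0$. It therefore suffices to show that, for small $\varepsilon>0$,
\begin{equation}\label{young}
\Big\|\sum\mu_k\nabla_kB\Big\|_2+\Big\|\sum F_k\nabla_kB\Big\|_2\le C_\varepsilon\tau^Hh^{-1/2-\varepsilon}w_s^{1/2},
\end{equation}
where the sums run over $s\le t_k<s+\tau$. The first sum is covered by Eq.\ \eqref{hls}, because $|\mu_k|\le Cw_s\le C(w_s/h)^{1/2}$. If $\nu=1$, the second is covered by Proposition \ref{dens}(b).

Suppose $\nu\ge2$, so that $\tau^H\asymp h$. Taylor's formula for a primitive of $K_h$ gives
\[
\sigma\Big|\sum F_k\nabla_kB\Big|\le\int|K|+\frac C{h^2}\sum|X_{t_{k+1}}-X_{t_k}|^2+\frac Ch\int_s^{s+\tau}|b(X_u)|\dd u .
\]
By Eq.\ \eqref{mom} and $\nu\Delta^{2H}\le\tau^{2H}$, the right side is bounded in every $L^p$. The left side vanishes unless $|X_s-x|\le2h^{1-\varepsilon}$ or $\sup_{s\le u\le s+\tau}|X_u-X_s|>h^{1-\varepsilon}$. By Proposition \ref{dens}(a) and Eq.\ \eqref{mom}, this event has probability at most $C_\varepsilon h^{1-\varepsilon}w_s$. H\"older's inequality with large $p$ bounds the $L^2$ norm by $C_\varepsilon h^{1/2-\varepsilon}w_s^{1/2}$. This proves Eq.\ \eqref{young}.

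For Eq.\ \eqref{cond}, put $t=t_k$, $g=\Delta^{-1}\mathbf 1_{(-\infty,s]}D\nabla_kB$ and $Y_u=\langle DX_u,g\rangle$. Then $\|g\|\le Cr^{H-1}$. By duality, a Wick product with a Wiener integral over $(s,\infty)$ has zero conditional mean given $\F_s$. Thus
\begin{equation}\label{cw}
\frac{\E_sU_k}{\sigma\Delta}=(\E_sF_k-\mu_k)W(g)-\E_s[K_h'(X_t-x)Y_t].
\end{equation}
For $r\ge1$, Proposition \ref{bel}(b) and H\"older's inequality give the claim.

Let $\tau\le r\le1$. We have $(\E_sF_k)^2\le Cr^{-H}h^{-1}\E_s\chi_t$ and $\mu_k^2\le Cr^{-H}w_t$. By Proposition \ref{dens}(b), the first term on the right of Eq.\ \eqref{cw} has second moment at most $Cr^{H-2}w_t\le Cr^{-3H}w_t$. Since $DX_u$ and $D\nabla_kB$ are nonnegative, Eq.\ \eqref{Atil} gives $0\le Y_u\le C$ for $u\le t$. Also $r^H\|g\|\le C$. So Proposition \ref{bel}(a) applies with $y=C$. With $z=r^H/h\ge1$, and using $3/(2H)<3$, we get
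\[
\Delta^{-2}\|\E_sU_k\|_2^2\le Cw_th^{-3}z^{-3}\log(\mathrm e+z)\le Cw_th^{-3}z^{-3/(2H)}\le Cw_th^{-3}(\tau/r)^{3/2}.
\]
\end{pf}

For an integer $m\ge1$, put $\delta=m\tau$ and $s_i=i\delta$. For $0\le i<\lceil T/\delta\rceil$ define
\[
\Gamma_i=\frac{\Gamma(s_i,\delta)}{Tv_n},\qquad\zeta_i=\Gamma_i-\E_{s_i}\Gamma_i .
\]
The $\zeta_i$ are martingale differences. By Eq.\ \eqref{vord}, for fixed $m$,
\begin{equation}\label{max}
|\Gamma_i|+|\zeta_i|\le\frac{C\delta}{h^2Tv_n}\le Cm\Big(\frac\tau{Th}\Big)^{1/2}\to0 .
\end{equation}
In the next two lemmas, limits are taken with $m$ fixed, and the constants in the statements do not depend on $m$.

\begin{lem}\label{approx}
We have $\sum_i\|\E_{s_i}\Gamma_i\|_2^2\le Cm^{-1/2}+o(1)$ and
\[
\Big\|III-\sigma q_0(x)\frac{B_T}T-v_n\sum_i\zeta_i\Big\|_2\le Cm^{-1/4}v_n+o(\rho_n).
\]
\end{lem}

\begin{pf}{Lemma \ref{approx}}
Use Eq.\ \eqref{cell} on $[s,s+\tau)$ and sum Eq.\ \eqref{cond} over the later times. This verifies the hypothesis of Lemma \ref{dyad} with
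\[
\Lambda(\ell)=Ch^{-3/2}\tau^{3/4}\ell^{1/4}+C\,\mathbf 1_{\{\ell\ge1\}}\ell^{2H-1}|\log h|^{1/2}.
\]
Eqs.\ \eqref{cell} and \eqref{wsum} also give
\begin{equation}\label{GG}
\sum_i\|G(s_i,\delta)-\Gamma(s_i,\delta)\|_2^2\le Cmh^{2c}(Tv_n)^2 .
\end{equation}
Since $(T/\delta)\Lambda(\delta)^2\le Cm^{-1/2}(Tv_n)^2$ for large $n$, the first claim follows.

For the second, start from $T\cdot III=G(0,T)+\sigma\sum_k\mu_k\nabla_kB$. By Eq.\ \eqref{GG} and orthogonality,
\[
\Big\|G(0,T)-Tv_n\sum_i\zeta_i-\sum_i\E_{s_i}G(s_i,\delta)\Big\|_2=o(Tv_n).
\]
We estimate the last sum by Lemma \ref{dyad}. The dyadic sum there is at most
\[
Cm^{-1/4}Tv_n+CT^{\max\{1/2,\,2H-1\}}(\log T)|\log h|^{1/2},
\]
and the second term is $o(T\rho_n)$ by Eq.\ \eqref{logs}. Next, for $\tau\le r\le1$ we have $w_r^{1/2}(\tau/r)^{3/4}\le\tau^{1/2}r^{-(1+H)/2}$, and this power of $r$ is integrable on $(0,1)$. Lemma \ref{wick} with $s=0$ then gives
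\[
\|\E_0G(0,T)\|_2\le C\big(\tau h^{-2}+\tau^{1/2}h^{-3/2}+T^{2H-1}|\log h|^{1/2}\big)=o(T\rho_n).
\]

It remains to replace $\mu_k$ by $q_0(x)$. For $t_k\ge1$, Proposition \ref{dens}(c) gives $|\mu_k-q_0(x)|\le Ce^{-ct_k}+o(1)$ uniformly. For $t_k<1$ the difference is at most $Cw_{t_k}$, and
\[
\Delta\sum_{t_k<1}w_{t_k}^{1/H}\le\Delta h^{-1/H}+C|\log h| .
\]
By Eqs.\ \eqref{hls}, \eqref{vord} and \eqref{logs},
\[
\Big\|\sum_k(\mu_k-q_0(x))\nabla_kB\Big\|_2\le o(T^H)+C\Delta/h+C|\log h|=o(T\rho_n).
\]
\end{pf}

\begin{lem}\label{qv}
We have $\E\big|\sum_i\Gamma_i^2-q_2(x)\big|\le Cm^{-1/2}+o(1)$. If $\Gamma_i'$ is built in the same way at a point $x'\ne x$, then $\E\sum_i|\Gamma_i\Gamma_i'|\to0$.
\end{lem}

\begin{pf}{Lemma \ref{qv}}
By Eq.\ \eqref{max} we may discard an incomplete last block. Expanding the squares gives
\[
\sum_i\Gamma_i^2=\frac1{m\nu\sum_j\gamma_j}\sum_{0\le k,l<m\nu}Q_{k,l},
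\]
where
\[
Q_{k,l}=\frac\delta{Th}\sum_iK'\Big(\frac{X_{s_i+t_k}-x}h\Big)K'\Big(\frac{X_{s_i+t_l}-x}h\Big)\tilde A_{im\nu+k}\tilde A_{im\nu+l}.
\]
We claim that $\max_{k,l}\E|Q_{k,l}-q_2(x)\gamma_{k-l}|\to0$. Take $k\le l$. By Eqs.\ \eqref{Ahol} and \eqref{Atil}, the product of the last two factors may be replaced by $A_{s_i+t_k}^2$. Passing to subsequences, we need only consider two cases.

If $\Delta/h^{1/H}$ is bounded, then $\delta=O(h^{1/H})$. The claim is then Lemma \ref{lln} with $f_1=f_2=K'$, $j=2$, $u=t_k$ and $d=t_l-t_k$.

If $\Delta/h^{1/H}\to\infty$, that lemma still covers $k=l$. For $k<l$, Proposition \ref{dens} gives $\E|Q_{k,l}|\le Ch\Delta^{-H}\to0$. Also $\gamma_{k-l}\le C(h\Delta^{-H})^3\to0$. This proves the claim.

Since $m\nu/\sum_j\gamma_j\le Cm$, we deduce that in $L^1$
\[
\sum_i\Gamma_i^2-q_2(x)\frac{\sum_j\big(1-|j|/(m\nu)\big)_+\gamma_j}{\sum_j\gamma_j}\to0 .
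\]
The fraction differs from $1$ by at most $C\nu^{-1}\sum_j(|j|/(m\nu))^{1/2}\gamma_j$. This is at most $Cm^{-1/2}$, because $3H>3/2$.

For $x'\ne x$ we use the same expansion with absolute values. The terms with $k=l$ vanish for small $h$. In the second case the other terms are bounded as before. In the first case, a nonzero summand requires $|X_{s_i+t_l}-X_{s_i+t_k}|\ge|x-x'|/2$. This has probability $O(\delta^{2H})=O(h^2)$, so the corresponding $Q_{k,l}$ are uniformly $O(h)$ in $L^1$.
\end{pf}

We can now give the limit law.

\begin{thm}\label{clt}
Suppose that Assumptions i--iii hold and $nh\to\infty$. Let $x_1,\dots,x_d$ be distinct points, and let $v_n$ be given by Eq.\ \eqref{vn}. There are random variables $Z_n(x_l)$ such that, at each $x\in\{x_1,\dots,x_d\}$,
\begin{multline}\label{main}
\hat b_{n,h}(x)-b(x)=\mathfrak b_h(x)\big(1+o_\PP(1)\big)+\frac{\sigma B_T}T+v_nZ_n(x)\\+o_\PP\big(T^{H-1}+v_n\big)+O_\PP(\Delta^H),
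\end{multline}
and
\[
\Big(\frac{B_T}{T^H},Z_n(x_1),\dots,Z_n(x_d)\Big)\xrightarrow{\ law\ }\mathcal N\bigg(0,\operatorname{diag}\Big(1,\frac{q_2(x_1)}{q_0(x_1)^2},\dots,\frac{q_2(x_d)}{q_0(x_d)^2}\Big)\bigg).
\]
All the limiting variances are positive.
\end{thm}

\begin{pf}{Theorem \ref{clt}}
We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Theorem 3.2). If the largest absolute entry in the rows of a martingale difference array tends to $0$ in $L^2$, and the sums of squares tend in probability to a constant $s^2$, then the row sums converge in law to $\mathcal N(0,s^2)$.

Write $B_T/T^H=W(g_T)$, where $\|g_T\|=1$ and $0\le g_T\le c_HT^{-1/2}$. Put $\eta_i=\int_{s_i}^{s_{i+1}}g_T\dd W$ for $i\ge0$. Split $\int_{-\infty}^0g_T\dd W$ into $n$ consecutive pieces $\eta_{-n},\dots,\eta_{-1}$ of equal variance, and set $\zeta_i=\Gamma_i=0$ for $i<0$. The $\eta_i$ are independent centered Gaussian variables. Their variances sum to $1$ and tend to $0$ uniformly. Hence $\sum_i\eta_i^2\to1$ and $\max_i|\eta_i|\to0$ in $L^2$. By Proposition \ref{dens}(b),
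\[
\E\sum_i|\Gamma_i\eta_i|\le\frac{C\Delta}{Tv_nh^2}\Big(\frac\delta T\Big)^{1/2}\sum_khw_{t_k}\le C(mh)^{1/2}\to0 .
\]

These estimates, Eq.\ \eqref{max}, and Lemmas \ref{approx} and \ref{qv} hold for every fixed $m$. We may therefore let $m=m_n\to\infty$ so slowly that the following hold. The largest entries still tend to $0$ in $L^2$. At each point $x_l$,
\[
III=\sigma q_0(x_l)\frac{B_T}T+v_n\sum_i\zeta_i(x_l)+o_\PP(\rho_n).
\]
Finally, in probability,
\[
\sum_i\eta_i^2\to1,\qquad\sum_i\zeta_i(x_l)\eta_i\to0,\qquad\sum_i\zeta_i(x_l)\zeta_i(x_{l'})\to q_2(x_l)\mathbf 1_{\{l=l'\}} .
\]
Here $\Gamma_i$ has been replaced by $\zeta_i$, using the first claim of Lemma \ref{approx} and the Cauchy--Schwarz inequality.

Put $Z_n(x_l)=q_0(x_l)^{-1}\sum_i\zeta_i(x_l)$. The martingale central limit theorem, applied to each linear combination, gives the joint limit. Eq.\ \eqref{main} follows from Eq.\ \eqref{dec} and Lemmas \ref{lln} and \ref{bias}.
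\end{pf}

The characterization of consistency needs no prior condition on $nh$.

\begin{thm}\label{iff}
Under Assumptions i--iii, for every $x\in\R$, the estimator $\hat b_{n,h}(x)$ converges to $b(x)$ in probability if and only if
\[
nh^3\to\infty\qquad\text{and}\qquad Th^{3-1/H}\to\infty .
\]
\end{thm}

\begin{pf}{Theorem \ref{iff}}
By Eq.\ \eqref{vord}, the two conditions together are equivalent to $v_n\to0$. They imply $nh\to\infty$, so Theorem \ref{clt} gives consistency.

Conversely, suppose that $v_n\ge c>0$ along a subsequence. We may assume that along it either $nh\to\infty$ or $nh$ is bounded. In the first case, Theorem \ref{clt} shows that $(\hat b_{n,h}(x)-b(x))/v_n$ has a nondegenerate normal limit. The estimator is then not consistent.

Suppose that $nh$ is bounded. Let $\ell=\Delta\lceil n/k_0\rceil$ for a fixed integer $k_0$. For every grid point $s$, Proposition \ref{dens}(a) gives the deterministic bound
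\[
\E_s\sum_{s<t_k\le s+\ell}\chi_{t_k}\le\frac{Ch(1+\ell)}\Delta=Cnh\,\frac{1+\ell}T .
\]
This is at most $\frac12$ when $k_0$ and $n$ are large. Conditioning successively at $0,\ell,2\ell,\dots$, we find that with probability at least $2^{-k_0}$, $\chi_{t_k}=0$ for all $1\le k<n$. On this event $\hat b_{n,h}(x)$ equals either $\infty$ or
\[
(X_\Delta-x_0)/\Delta=\sigma B_\Delta/\Delta+O_\PP(1).
\]
Since $|B_\Delta|/\Delta\to\infty$ in probability, consistency fails again.
\end{pf}

Next we optimize the bandwidth. We assume $n\Delta^2=O(1)$, which is weaker than the sampling condition of Han and Zhang (2022).

\begin{cor}\label{rate}
Suppose that Assumptions i--iii hold and $n\Delta^2=O(1)$. Let $\beta\ge1$ be an integer. Assume that $b',\dots,b^{(\beta)}$ are bounded and continuous, and that $\int y^jK(y)\dd y=0$ for $1\le j<\beta$. Then $q_0\in C^{\beta-1}$. Put
\begin{gather*}
\kappa_\beta=\frac\beta{2\beta+3-1/H},\qquad\kappa=\min\{1-H,\kappa_\beta\},\qquad c_K=\int_\R\gamma(\sigma|u|^H)\dd u,\\
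\mathfrak b(x)=\int y^\beta K(y)\dd y\ \sum_{j=1}^\beta\frac{b^{(j)}(x)\,q_0^{(\beta-j)}(x)}{j!\,(\beta-j)!\,q_0(x)} .
\end{gather*}
For $h=T^{-1/(2\beta+3-1/H)}$ we have
\[
T^\kappa\big(\hat b_{n,h}(x)-b(x)\big)\xrightarrow{\ law\ }\mathbf 1_{\{\kappa=1-H\}}\,\sigma N_0+\mathbf 1_{\{\kappa=\kappa_\beta\}}\Big(\mathfrak b(x)+\frac{\sqrt{c_Kq_2(x)}}{q_0(x)}N_1\Big),
\]
where $N_0,N_1$ are independent standard normal variables. If $\mathfrak b(x)\ne0$, no deterministic bandwidth sequence $h\to0$ gives an error $o_\PP(T^{-\kappa})$.
\end{cor}

\begin{pf}{Corollary \ref{rate}}
Use Eq.\ \eqref{pG} for $\bar X$ with $r=1$. Differentiating the equation in $\xi$ and using Gronwall's inequality shows that $\Phi\in C^\beta$, with deterministic bounds on $\Phi',\dots,\Phi^{(\beta)}$. Also $\Phi'\ge c$. Hence $\bar p^\G$ has $\beta-1$ continuous derivatives with deterministic bounds, and $q_0\in C^{\beta-1}$ by dominated convergence. Since $b-b(x)$ vanishes at $x$, Taylor's formula gives $\mathfrak b_h(x)=\mathfrak b(x)h^\beta+o(h^\beta)$.

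Next, $\Delta=O(1/T)$, so $\Delta^H=o(T^{H-1})$. For the stated bandwidth $\Delta=o(h^{1/H})$, because $(2\beta+3)H-1>1$. Comparing the sum in Eq.\ \eqref{vn} with an integral gives
\[
v_n^2\sim\frac{c_K}{Th^{3-1/H}}=c_KT^{-2\kappa_\beta}.
\]
As $h^\beta=T^{-\kappa_\beta}$, the limit follows from Theorem \ref{clt}.

Finally, take any bandwidth for which the estimator is consistent. Then $nh\to\infty$ by Theorem \ref{iff}, and $h^\beta+\rho_n\ge cT^{-\kappa}$ by Eq.\ \eqref{vord}. If $\mathfrak b(x)\ne0$, Eq.\ \eqref{main} shows that the error divided by $h^\beta+\rho_n$ has a subsequential limit in law other than the point mass at $0$. The error is therefore not $o_\PP(T^{-\kappa})$.
\end{pf}

Thus $T^{1-H}(\hat b_{n,h}(x)-b(x))$ converges to $\mathcal N(0,\sigma^2)$ whenever $\kappa_\beta>1-H$. This limit does not depend on $b$, $K$ or $x$. The condition reads $H>(5+\sqrt5)/10$ for $\beta=1$, and $H>(3+\sqrt2)/7$ for $\beta=2$. It holds for any given $H>\frac12$ once $\beta$ is large enough.

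We close with the continuous-time estimator $\hat b_{T,h}(x)$ of Comte and Marie (2019).

\begin{cor}\label{cont}
Suppose that Assumptions i and iii hold, $T\to\infty$ and $h\to0$. Then the conclusion of Theorem \ref{clt} holds for $\hat b_{T,h}$, with $v_n^2$ replaced by $c_K/(Th^{3-1/H})$ and without the term $O_\PP(\Delta^H)$. In particular, $\hat b_{T,h}(x)$ is consistent if and only if $Th^{3-1/H}\to\infty$, and Corollary \ref{rate} applies to it.
\end{cor}

\begin{pf}{Corollary \ref{cont}}
By their Proposition 2.7,
\[
\hat b_{T,h}(x)=\frac{\int_0^TK_h(X_t-x)\dd X_t-\int_0^TK_h'(X_t-x)A_t\dd t}{\int_0^TK_h(X_t-x)\dd t},
\]
where the first integral is a Young integral. Fix $T$ and $h$ and let $n\to\infty$. By Eq.\ \eqref{Atil}, the numerator and denominator in Eq.\ \eqref{est} converge almost surely to those above. Along any sequence $(T,h)$ we can therefore choose $n$ so large that both differences are $o_\PP(1)$ and $\Delta\le h^{1/H}/T$. Then $nh\to\infty$, $\Delta^H=o(T^{H-1})$ and $v_n^2\sim c_K/(Th^{3-1/H})$. Since $S_{n,h}(x)\to q_0(x)>0$,
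\[
|\hat b_{T,h}(x)-\hat b_{n,h}(x)|=o_\PP(T^{-1})\big(1+|\hat b_{n,h}(x)|\big)=o_\PP(\rho_n).
\]
Theorem \ref{clt} gives the expansion, and the other assertions follow from it as before.
\end{pf}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amorino, C., Nualart, E., Panloup, F., Sieber, J., 2024. Fast convergence rates for estimating the stationary density in SDEs driven by a fractional Brownian motion with semi-contractive drift. arXiv:2408.15904.

Bismut, J.-M., 1984. Large Deviations and the Malliavin Calculus. Birkh\"auser.

Comte, F., Marie, N., 2019. Nonparametric estimation in fractional SDE. Stat. Inference Stoch. Process. 22, 359--382. arXiv:1806.00115.

Comte, F., Marie, N., 2021. Nonparametric estimation for i.i.d.\ paths of fractional SDE. Stat. Inference Stoch. Process. 24. arXiv:2004.03417.

Duncan, T.E., Hu, Y., Pasik-Duncan, B., 2000. Stochastic calculus for fractional Brownian motion I. Theory. SIAM J. Control Optim. 38, 582--612.

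Elworthy, K.D., Li, X.-M., 1994. Formulae for the derivatives of heat semigroups. J. Funct. Anal. 125, 252--286.

Fan, X., 2013. Bismut formulae and applications for stochastic (functional) differential equations driven by fractional Brownian motions. arXiv:1308.5309.

Garrido-Atienza, M.J., Kloeden, P.E., Neuenkirch, A., 2009. Discretization of stationary solutions of stochastic systems driven by fractional Brownian motion. Appl. Math. Optim. 60, 151--172.

Hairer, M., 2005. Ergodicity of stochastic differential equations driven by fractional Brownian motion. Ann. Probab. 33, 703--758.

Hall, P., Heyde, C.C., 1980. Martingale Limit Theory and Its Application. Academic Press.

Han, Y., Zhang, D., 2022. Nonparametric estimation for stochastic differential equations driven by fractional Brownian motion. arXiv:2205.00144.

Hu, Y., Nualart, D., 2010. Parameter estimation for fractional Ornstein--Uhlenbeck processes. Statist. Probab. Lett. 80, 1030--1038.

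Hu, Y., Nualart, D., Xu, F., 2014. Central limit theorem for an additive functional of the fractional Brownian motion. Ann. Probab. 42, 168--203.

Hu, Y., Nualart, D., Zhou, H., 2019. Drift parameter estimation for nonlinear stochastic differential equations driven by fractional Brownian motion. Stochastics 91, 1067--1091.

Jaramillo, A., Nourdin, I., Peccati, G., 2021. Approximation of fractional local times: zero energy and derivatives. Ann. Appl. Probab. 31. arXiv:1903.08683.

Kleptsyna, M.L., Le Breton, A., 2002. Statistical analysis of the fractional Ornstein--Uhlenbeck type process. Stat. Inference Stoch. Process. 5, 229--248.

L\^e, K., 2020. A stochastic sewing lemma and applications. Electron. J. Probab. 25.

Li, X.-M., Panloup, F., Sieber, J., 2023. On the (non)stationary density of fractional-driven stochastic differential equations. Ann. Probab. 51.

Marie, N., 2023. On a calculable Skorokhod's integral based projection estimator of the drift function in fractional SDE. arXiv:2307.04949.

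Maxwell, M., Woodroofe, M., 2000. Central limit theorems for additive functionals of Markov chains. Ann. Probab. 28, 713--724.

Nualart, D., 2006. The Malliavin Calculus and Related Topics, second ed. Springer.

Peligrad, M., Utev, S., 2005. A new maximal inequality and invariance principle for stationary sequences. Ann. Probab. 33, 798--815.

Saussereau, B., 2014. Nonparametric inference for fractional diffusion. Bernoulli 20, 878--918.

Tudor, C.A., Viens, F.G., 2007. Statistical aspects of the fractional stochastic calculus. Ann. Statist. 35, 1183--1212.
\par}

\end{document}
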